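# Bayesian Parameter Estimation for a Partially Observed McKean–Vlasov Diffusion at Its Phase Transition: A Sharp Threshold for Posterior Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior of the coupling strength of the Kuramoto McKean–Vlasov diffusion, given $n$ trajectories observed up to a time $T\to\infty$. When the true coupling is critical, the maximum likelihood estimator converges at rate $1/T$ for every $n$. We show that the posterior under a continuous positive prior can nevertheless be inconsistent. Its behaviour is decided by $\gamma=n\kappa$, where $\kappa=1/2$ for fully observed paths and $0<\kappa<1/2$ for noisy discrete-time data. If $\gamma<1$, the posterior converges almost surely to a random density lying entirely below the true value. If $\gamma=1$, it contracts at rate $T^{-A}$, where the random exponent $A$ is asymptotically arcsine distributed. If $\gamma>1$, it contracts at rate $1/T$, with an explicit heavy-tailed limit. In particular, two noisy trajectories never give a consistent posterior, whereas three do under an explicit bound on the noise.

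## 1 Introduction

This article concerns Bayesian inference for a McKean–Vlasov (MV) stochastic differential equation (SDE) that starts at a known point and is observed with noise. Jasra and Wu [15] construct multilevel Markov chain Monte Carlo algorithms for this posterior and illustrate them on one long trajectory of the Kuramoto model; see [20] for an extension. Their bounds compare the algorithm with the exact posterior at a fixed horizon $T$. We ask whether the exact posterior learns the strength of the interaction as $T$ grows.

The Kuramoto model has a critical coupling $\theta_c$ [2, 12]. Above it, the interaction persists and can be learned. Below it, the interaction dies out exponentially fast and no method is consistent. At $\theta_c$ it dies out like $t^{-1/2}$. The equilibrium is then the same as for every smaller coupling, but the transient carries an amount of information of order $\log T$. This is also the order of the penalty that a prior places on a small neighbourhood of the truth, so consistency depends on the constants.

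Existing long-time theory for one MV trajectory works through the equilibrium [11, 21, 23], which cannot distinguish $\theta_c$ from smaller values. The closest work is that of Pavliotis and Zanoni [21]. They show that the transient can be discarded when convergence to equilibrium is exponential, and their Remark 2.2 sets the critical case aside. Other results let the number of particles grow [8] or use measurements of the density itself [19]. Algebraic relaxation at criticality is known [7, 18], as is non-standard behaviour of estimators in critical static mean-field models [6]. We know of no result on the likelihood or the posterior of a critical MV trajectory.

Doob's theorem [10] allows a posterior to fail on a prior-null set, and constructed examples of failure are classical [9, 22]. Here the failure occurs in a standard, correctly specified model with one parameter and a uniform prior.

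The article makes four contributions.

- We show that at $\theta_c$ the maximum likelihood estimator (MLE) is strongly consistent, and find its limit law at rate $1/T$.
- We give a necessary and sufficient condition for posterior consistency at $\theta_c$.
- We find the limiting behaviour of the posterior below, at and above this threshold, and the decay exponents of its moments.
- We compute the threshold for full observation, bound it for noisy observation, and give priors that restore consistency from one trajectory.

Section 2 specifies the model. Section 3 introduces the quantities that govern the answer. Section 4 contains the main theorem and Section 5 two examples. The supporting lemmata are proved in Appendix A.

## 2 Problem Formulation

### 2.1 Model

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with uniform probability measure $m$. For known $\sigma>0$, consider on $\mathbb T$
$$
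dX_t=-\theta\int\sin(X_t-x)\,\mu_{t,\theta}(dx)\,dt+\sigma\,dW_t,\qquad X_0=0, \tag{2.1}
$$
where $\mu_{t,\theta}$ is the law of $X_t$. The critical coupling is $\theta_c=\sigma^2$. The parameter lies in $\Theta=[\underline\theta,\overline\theta]$, where $\underline\theta<\theta_c<\overline\theta$, and we put $K=\max_\Theta|\theta|$. In [15] the coupling is fixed, at $-1$ in our sign convention, and other parameters are estimated.

By uniqueness of solutions, $\mu_{t,\theta}$ is even. The drift is therefore $-h_\theta(t)\sin X_t$, where
$$
h_\theta(t)=\theta r_\theta(t),\qquad r_\theta(t)=\int\cos x\,\mu_{t,\theta}(dx).
$$

We observe $n$ independent copies of (2.1), with $n$ fixed, under one of two schemes. For each copy and $k\in\{1,\dots,T\}$:

- **(P) Partial observation.** Given the signal, the $Y_k$ are independent, with densities $G(X_k,y)>0$ with respect to a $\sigma$-finite measure $dy$ on a Polish space.
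- **(F) Full observation.** $Y_k$ is the path of $X$ on $[k-1,k]$.

Under (P), the data must carry information about the phase.

**(A1)** There is a bounded function $\psi$ such that $\int\psi(y)G(x,y)\,dy=\cos x$ for all $x\in\mathbb T$.

This holds for additive noise on $\mathbb T$ with a positive density whose first Fourier coefficient is non-zero. Under (F) we set $\psi(Y_k)=\cos X_k$.

### 2.2 Posterior

Write $\mathbb P_\theta$ for the law of the model and $\mathscr Y_T$ for the $\sigma$-field of all data up to time $T$. Let $L_T(\theta)$ be the density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ on $\mathscr Y_T$. For a prior density $\nu$, the posterior is
$$
\pi_T(d\theta)=\frac{L_T(\theta)\nu(\theta)\,d\theta}{\int_\Theta L_T(\theta')\nu(\theta')\,d\theta'} .
$$

**(A2)** $\nu(\theta)=|\theta-\theta_c|^{\beta-1}\nu_0(\theta)$, where $\beta>0$ and $\nu_0$ is continuous and positive on $\Theta$.

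Ordinary priors have $\beta=1$. We call $\pi_T$ *consistent* at $\theta_\star$ if, $\mathbb P_{\theta_\star}$-almost surely (a.s.), the mass of every neighbourhood of $\theta_\star$ tends to one. The MLE $\hat\theta_T$ is any measurable maximizer of $L_T$. We abbreviate $\mathbb P_{\theta_c}$ and $h_{\theta_c}$ to $\mathbb P_c$ and $h_c$.

## 3 Methodology

We approximate $h_\theta$ near $\theta_c$, uniformly in time, and then expand the likelihood in $h_\theta$. This reduces the model to a signal in Gaussian white noise.

### 3.1 Approximating the Laws

Set $F(z)=\{z/(1-e^{-z})\}^{1/2}$, with $F(0)=1$, and
$$
f_\epsilon(t)=t^{-1/2}F(\epsilon t)=\Big(\int_0^te^{-\epsilon s}ds\Big)^{-1/2}.
$$
This function solves $\dot f=\frac12f(\epsilon-f^2)$, the Landau amplitude equation of the transition (see [7]). Lemma A.2 shows that $h_{\theta_c+\epsilon}$ is close to $\sqrt2\sigma f_\epsilon$.

The function $F$ is smooth and increasing, and for $z\ge0$,
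$$
z\le F(z)^2\le1+z,\qquad F(-z)\le e^{-z/4}. \tag{3.1}
$$
By smoothness, whenever $|\epsilon|t\le R$,
$$
|f_\epsilon-f_0|+t|\dot f_\epsilon-\dot f_0|\le C_R|\epsilon|t^{1/2}. \tag{3.2}
$$

### 3.2 The Information Constant

Consider one trajectory of the ordinary SDE $dX_t=-a\sin X_t\,dt+\sigma dW_t$, with $X_0=0$. Let $I_T$ be the Fisher information about $a$ contained in $Y_{1:T}$, at $a=0$. Define
$$
\kappa=\sigma^2\lim_{T\to\infty}I_T/T,\qquad \gamma=n\kappa .
$$
The limit exists by Lemma A.4.

**Proposition 3.1.** *Under (F), $\kappa=1/2$. Under (P) and (A1), with $v_\psi=\iint\psi(y)^2G(x,y)\,dy\,m(dx)$,*
$$
\frac1{2+\sigma^2v_\psi}\le\kappa<\frac12 .
$$

*Proof.* Under (F) the score is
$$
Q_T=-\sigma^{-2}\int_0^T\sin X_t\,dX_t=\sigma^{-2}(\cos X_T-1)+\tfrac12\int_0^T\cos X_t\,dt .
$$
Thus $\mathbb E_0Q_T^2=\sigma^{-2}\int_0^T\mathbb E_0\sin^2X_t\,dt\sim T/(2\sigma^2)$.

Under (P) the score is $\mathbb E_0[Q_T|Y_{1:T}]$, so $I_T\le\mathbb E_0Q_T^2-\mathbb E_0\mathrm{Var}(Q_T|X_{1:T})$. Given $X_{1:T}$ the bridges are independent. Each contributes a positive variance, so the subtracted term is at least $cT$ for some $c>0$. Hence $\kappa<1/2$.

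For the lower bound, put $\Psi_T=\sum_{k\le T}\psi(Y_k)$. By (A1) and Itô's isometry, for $k\le T$,
$$
\mathbb E_0[Q_T\psi(Y_k)]=\int_0^ke^{-\sigma^2(k-s)/2}\,\mathbb E_0\sin^2X_s\,ds,
$$
which tends to $\sigma^{-2}$ as $k\to\infty$. Also
$$
T^{-1}\mathbb E_0\Psi_T^2\to v_\psi+\sum_{j\ge1}e^{-\sigma^2j/2}\le v_\psi+2\sigma^{-2}.
$$
The Cauchy–Schwarz inequality $(\mathbb E_0Q_T\Psi_T)^2\le I_T\,\mathbb E_0\Psi_T^2$ finishes the proof. ∎

### 3.3 The Limit Experiment

For a standard Brownian motion $B$ and $u\in\mathbb R$, define
$$
Z(u)=\exp\Big\{\sqrt{2\gamma}\int_0^1(f_u-f_0)\,dB-\gamma\int_0^1(f_u-f_0)^2dt\Big\}.
$$
Throughout, Wiener integrals of smooth functions are defined by integration by parts. They therefore exist simultaneously for all parameter values, and $Z$ is continuous by (3.2).

## 4 Theory

**Theorem 4.1.** *Assume (A1–2) and either observation scheme. Under $\mathbb P_c$, the following hold as $T\to\infty$.*

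1. *For every $n$, $\hat\theta_T\to\theta_c$ a.s., and $T(\hat\theta_T-\theta_c)$ converges in law to the a.s. unique maximizer of $Z$.*

2. *If $\gamma<\beta$, the posterior is inconsistent. Almost surely, $\pi_T$ converges in total variation to a probability measure $\pi_\infty$ on $[\underline\theta,\theta_c)$. This measure has a positive density, which equals $(\theta_c-\theta)^{\beta-1-\gamma+o(1)}$ as $\theta\uparrow\theta_c$.*

3. *If $\gamma=\beta$, the posterior is consistent. Let $A_T$ be the posterior median of $-\log|\theta-\theta_c|/\log T$. Then $A_T$ converges in law to the arcsine distribution on $[0,1]$, and for every $\delta>0$,*
$$
\pi_T\big(T^{-A_T-\delta}\le\theta_c-\theta\le T^{-A_T+\delta}\big)\to1\quad\text{in probability.}
$$

4. *If $\gamma>\beta$, the posterior is consistent. The posterior density of $u=T(\theta-\theta_c)$ converges in law, as an element of $L^1(\mathbb R)$, to the probability density proportional to $|u|^{\beta-1}Z(u)$.*

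5. *In all cases, for each $p>0$, almost surely,*
$$
\int|\theta-\theta_c|^p\,\pi_T(d\theta)=T^{-\min\{p,\,(\gamma-\beta)_+\}+o(1)} .
$$

*Proof.* Let $B$ be the Brownian motion of Lemma A.5, and set
$$
S=\log T,\qquad b(s)=\int_1^{e^s}t^{-1/2}dB_t,\qquad H(s)=\gamma s+\sqrt{2\gamma}\,b(s).
$$
Then $b$ is also a standard Brownian motion. We write $C_\omega$ for an a.s. finite random variable that does not depend on $T$ or $\theta$. The Borel–Cantelli lemma, applied to the oscillations of $b$ on unit intervals, gives
$$
|b(v')-b(v)|\le C_\omega(1+|v'-v|)^2\log(2+v),\qquad v,v'\ge0. \tag{4.1}
$$

Take $\epsilon_0$ from Lemma A.2 and put $s_0=-\log\epsilon_0$. For $p\ge0$, write
$$
\int_\Theta|\theta-\theta_c|^pL_T(\theta)\nu(\theta)\,d\theta=N_1+N_2+N_3 ,
$$
where the three terms are the integrals over $[\underline\theta,\theta_c-\epsilon_0]$, $[\theta_c-\epsilon_0,\theta_c-1/T]$ and $[\theta_c-1/T,\overline\theta]$. Almost surely, for large $T$,
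$$
N_1\le C,\qquad N_2=\int_{s_0}^Se^{H(s)-(\beta+p)s+E_T(s)}ds,\qquad N_3\le e^{H(S)-(\beta+p)S+C_\omega\log S}, \tag{4.2}
$$
with $|E_T(s)|\le C_\omega\log(2+s)$. The first bound is Lemma A.6(1). The second statement is Lemma A.8(1), after substituting $\theta=\theta_c-e^{-s}$. The third follows from Lemmata A.7 and A.8(1) and the law of the iterated logarithm for $B$.

The same lemmata show that, almost surely,
$$
L_T(\theta_c)=T^{\gamma+o(1)},\qquad \sup_T\sup_{|\theta-\theta_c|\ge\delta}L_T(\theta)<\infty\quad\text{for all }\delta>0. \tag{4.3}
$$

*Part 5.* Since $b(s)=o(s)$, (4.2) gives $N_1+N_2+N_3=T^{(\gamma-\beta-p)_++o(1)}$. Divide by the same expression with $p=0$. From now on, $p=0$.

*Part 2.* Here $N_3\to0$, and the integrand of $N_2$ is dominated, uniformly in $T$, by an integrable function of $s$. By Lemma A.6(1), $L_T(\theta)\to L_\infty(\theta)\in(0,\infty)$ for each $\theta<\theta_c$. Dominated convergence gives $L_T\nu\to L_\infty\nu\,\mathbf 1_{\{\theta<\theta_c\}}$ in $L^1(\Theta)$. Letting $T\to\infty$ in Lemma A.8(1) gives $\log L_\infty(\theta_c-e^{-s})=\gamma s+o(s)$.

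*Consistency in parts 3 and 4.* Almost surely $b(s)\ge\sqrt s$ for arbitrarily large $s$. When $\gamma\ge\beta$, (4.1) and (4.2) therefore give $N_2\to\infty$. Consistency follows from (4.3).

*The rest of part 3.* Let $A'_TS$ be the maximizer of $b$ on $[0,S]$ and $b^*$ the maximum. By Lévy's arcsine law, $A'_T$ is arcsine distributed. Let $b^\dagger$ be the maximum of $b$ over
$$
\{0,S\}\cup\{s\in[0,S]:|s-A'_TS|\ge\delta S\}.
$$
By (4.1) and (4.2), $N_2\ge\exp\{\sqrt{2\gamma}\,b^*-C_\omega\log S\}$. Hence, by (4.2) again, the posterior mass outside $\{T^{-A'_T-\delta}\le\theta_c-\theta\le T^{-A'_T+\delta}\}$ is at most
$$
\exp\{-\sqrt{2\gamma}\,(b^*-b^\dagger)+C_\omega\log S\}.
$$
By scaling, the law of $(b^*-b^\dagger)/\sqrt S$ does not depend on $T$. This variable is a.s. positive, because the maximizer is unique and interior. The bound thus tends to zero in probability. As $\delta$ is arbitrary, $A_T-A'_T\to0$ in probability, and part 3 follows.

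*Parts 1 and 4.* Put $Z_T(u)=L_T(\theta_c+u/T)/L_T(\theta_c)$, and $Z_T(u)=0$ when $\theta_c+u/T\notin\Theta$. We have $f_{u/T}(Tt)=T^{-1/2}f_u(t)$. By Lemma A.5, uniformly for bounded $u$,
$$
\log Z_T(u)=\sqrt{2\gamma}\int_{1/T}^1(f_u-f_0)\,dB^{(T)}-\gamma\int_{1/T}^1(f_u-f_0)^2dt+o(1),
$$
where $B^{(T)}_t=T^{-1/2}B_{Tt}$. By (3.2), $Z_T$ converges in law to $Z$, uniformly on compact sets.

By Lemma A.8(2), for $0<\delta<\gamma$,
$$
Z_T(u)\le K_T(1+|u|)^{\delta-\gamma}\quad\text{for all }u, \tag{4.4}
$$
with $(K_T)$ tight. The limit $Z$ inherits a bound of this form. For part 4, choose $\delta<\gamma-\beta$. The right side of (4.4) is then integrable against $|u|^{\beta-1}du$, which gives the convergence in $L^1$.

For part 1, strong consistency follows from (4.3). At $u=T(\hat\theta_T-\theta_c)$ we have $Z_T(u)\ge1$, so these points are tight by (4.4). The process $Z$ vanishes at infinity and so attains its maximum. A continuous Gaussian process on $\mathbb R$ whose increments all have positive variance a.s. has at most one maximizer [17, Lemma 2.6], and $\log Z$ is such a process. The argmax continuous mapping theorem completes the proof. ∎

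The last step follows the likelihood-ratio method of Ibragimov and Has'minskii [14]. The localization in part 3 is the mechanism known for diffusion in a Brownian potential [5].

The other parameter values are simpler. We record them to show that $\theta_c$ is the only interior point where the prior decides consistency.

**Proposition 4.1.** *Assume (A1–2). The laws of the infinite data sequence for $\theta<\theta_c$ are mutually equivalent, so no estimator is consistent at two such values. The posterior is inconsistent at every $\theta_\star<\theta_c$ and consistent at every $\theta_\star\in(\theta_c,\overline\theta)$.*

*Proof.* Below $\theta_c$, Lemma A.6(1) bounds $\log L_T$ locally uniformly in $\theta$, and uniformly in $T$ and the data. This gives both claims there.

Let $\theta_\star\in(\theta_c,\overline\theta)$. By Lemma A.6(3), eventually $L_T(\theta)\le e^{-cT}L_T(\theta_\star)$ outside a given neighbourhood of $\theta_\star$. By (A.8), monotonicity in $\theta$ and Lemma A.6(2), there is $\delta>0$ such that eventually $L_T(\theta)\ge e^{-cT/2}L_T(\theta_\star)$ on $[\theta_\star,\theta_\star+\delta]$. Consistency follows. ∎

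Theorem 4.1 has three consequences for practice.

First, when $\gamma<\beta$, the posterior mean converges to a value strictly below the truth. Every equal-tailed credible interval of fixed level eventually excludes the truth and never covers it again. These are properties of the exact posterior, so a more accurate sampler cannot remove them.

Second, $Z(u)$ is positive with mean one, so the laws of the data under $\theta_c+u/T$ and $\theta_c$ are mutually contiguous. The rate $1/T$ therefore cannot be improved uniformly near $\theta_c$. Moreover, when $\gamma\le\beta$, the posterior probability of $\{\theta>\theta_c\}$ tends to zero even if the truth is $\theta_c+u/T$ with $u>0$.

Third, the failure can be repaired. By Proposition 3.1, under (P) any prior with $\beta<n/(2+\sigma^2v_\psi)$ contracts at rate $1/T$ at $\theta_c$. This includes $n=1$, and requires only the known location of the transition.

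## 5 Examples

In both examples the prior is continuous and positive, so $\beta=1$.

### 5.1 Full Observation

Here $\gamma=n/2$, whatever the value of $\sigma$.

| $n$ | Posterior at $\theta_c$ | Posterior mean of $\lvert\theta-\theta_c\rvert$ |
|---|---|---|
| $1$ | inconsistent, with limit density $(\theta_c-\theta)^{-1/2+o(1)}$ | positive limit |
| $2$ | contracts at rate $T^{-A}$, $A$ arcsine | tends to $0$, as $T^{o(1)}$ |
| $3$ | contracts at rate $1/T$ | $T^{-1/2+o(1)}$ |
| $\ge4$ | contracts at rate $1/T$ | $T^{-1+o(1)}$ |

### 5.2 Gaussian Phase Noise

Let $Y_k$ be $X_k$ plus $\mathcal N(0,\tau^2)$ noise, recorded modulo $2\pi$. Then (A1) holds with $\psi(y)=e^{\tau^2/2}\cos y$, and $v_\psi=e^{\tau^2}/2$. The posterior is inconsistent at $\theta_c$ for $n\le2$, for all $\sigma$ and $\tau$. It is consistent whenever $n\ge2+\sigma^2e^{\tau^2}/2$.

At the noise levels used in [15], $\sigma=0.2$ and $\tau=1$, we obtain $0.486<\kappa<0.5$. The posterior is then consistent if and only if $n\ge3$.

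Our results take $\sigma$, $G$ and the starting point as known. They do not cover nuisance parameters, or noisy observation of the unwrapped phase on $\mathbb R$.

## A Technical Proofs

Constants $c,C>0$ and $\rho\in(0,1)$ are deterministic and may change from line to line. They do not depend on time, $\theta$ or the data, and the same holds for the constants in $O(\cdot)$ unless the statement is almost sure. We write $\epsilon=\theta-\theta_c$. Each lemma uses only earlier ones.

**Lemma A.1.** *The function $r_\theta(t)$ is positive, jointly continuous, and non-increasing in $t$. It is non-decreasing in $\theta\ge0$, and $r_\theta(t)\le r_0(t)=e^{-\sigma^2t/2}$ for $\theta\le0$. Moreover, $r_{\theta_c}(t)\to0$.*

*Proof.* Let $c_j(t)=\mathbb E_\theta\cos(jX_t)$, so that $c_0=1$ and $c_1=r$. These functions are jointly continuous by Grönwall's inequality. Itô's formula gives
$$
\dot c_j=-\tfrac12j^2\sigma^2c_j+\tfrac12j\theta r\,(c_{j-1}-c_{j+1}),\qquad c_j(0)=1. \tag{A.1}
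$$
In particular,
$$
\dot r=\tfrac12r\{-\sigma^2+\theta(1-c_2)\}=\tfrac12r(\epsilon-\theta c_2). \tag{A.2}
$$
This proves positivity and all the claims for $\theta\le0$.

Let $\theta\ge0$. If $X$ has drift $-h(t)\sin X$ with $h$ continuous, then $U=\cos X$ solves
$$
dU=\{h(1-U^2)-\sigma^2U/2\}\,dt+\sigma(1-U^2)^{1/2}dW'
$$
for a Brownian motion $W'$. The drift is Lipschitz in $U$ and non-decreasing in $h$, and the diffusion coefficient is $\frac12$-Hölder. By the one-dimensional uniqueness and comparison theorems [16, Propositions 5.2.13 and 5.2.18], $\mathbb EU_t$ is non-decreasing in $h$ and in the law of $U_0$, for the stochastic order.

For an even initial law, $r$ is the limit of the Picard iteration in which $r^{(0)}=0$ and $r^{(i+1)}(t)=\mathbb EU_t$ with $h=\theta r^{(i)}$. When $U_0=1$, induction shows that the iterates are non-negative and non-decreasing in $\theta$. They also dominate the iterates started from $\mu_{s,\theta}$, so $r(t+s)\le r(t)$.

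Finally, suppose that $\theta=\theta_c$ and $r\downarrow r_\infty>0$. Each $c_j$ has a bounded second derivative, so convergence of $c_j$ implies $\dot c_j\to0$. Using (A.1) for $j=1,2,3$ in turn gives $c_2\to0$, $c_3\to r_\infty$ and $c_4\to-3$. This contradicts $|c_4|\le1$. ∎

**Lemma A.2.** *There is $\epsilon_0\in(0,1)$, with $\theta_c\pm\epsilon_0\in\Theta\cap(0,\infty)$, such that the following hold for $|\epsilon|\le\epsilon_0$ and $t\ge1$.*

1. *$cf_\epsilon\le h_\theta\le Cf_\epsilon$.*
2. *Put $g=h_\theta-\sqrt2\sigma f_\epsilon$. For each $R\ge1$, if $\epsilon t\le R$ then*
$$
|h_\theta|+t|\dot h_\theta|\le C_Rt^{-1/2},\qquad |g|+t|\dot g|\le C_Rt^{-1}.
$$

*Proof.* For $\theta\ge0$, (A.2) gives $r(s)\le e^{\sigma^2(t-s)/2}r(t)$ for $0\le s\le t$. By variation of constants, if $\dot y=-\lambda y+O(r^p)$ with $|y(0)|\le1$ and $\lambda>p\sigma^2/2$, then $y=O(r^p)$.

Applying this to (A.1) with $p=1$ gives $c_2,c_3,c_4=O(r)$. Applying it with $p=2$ then gives $c_2,c_3=O(r^2)$. Thus $q=c_2/r^2$ is bounded, and
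$$
\dot q=-(2\sigma^2+\epsilon-\theta c_2)q+\theta(1-c_3/r)=-2\sigma^2(q-\tfrac12)+O(|\epsilon|+r).
$$
The same argument yields $\theta q=\sigma^2/2+O(|\epsilon|+r)$.

By (A.2), $w=r^{-2}$ solves $\dot w=-\epsilon w+\theta q$ with $w(0)=1$. Hence
$$
w(t)f_\epsilon(t)^2=f_{-\epsilon}(t)^2+\int_0^t\theta q(s)\varrho(s)\,ds,\qquad \varrho(s)=e^{\epsilon s}f_{-\epsilon}(t)^2 .
$$
Put $\zeta=(t^{-1}+|\epsilon|)^{1/2}$. By (3.1), $f_{\pm\epsilon}(t)\le\zeta$. The function $\varrho$ is a probability density on $[0,t]$. Its endpoint values are $f_{\mp\epsilon}(t)^2$, so $\varrho\le\zeta^2$. Therefore
$$
|wf_\epsilon^2-\sigma^2/2|\le C\zeta^2+C\int_0^tr\varrho\,ds. \tag{A.3}
$$

Given $\delta>0$, Lemma A.1 provides $t_0$ and $\epsilon_0$ such that $r(s)\le\delta$ for $s\ge t_0$ and $|\epsilon|\le\epsilon_0$. The right side of (A.3) is then at most $C(1+t_0)\zeta^2+C\delta$. Choose $\delta$ small, then $t_1$ large, and decrease $\epsilon_0$, so that this is at most $\sigma^2/4$ for $t\ge t_1$. Together with continuity and positivity on $[1,t_1]$, this proves part 1.

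It follows that $r(s)\le C(s^{-1/2}+|\epsilon|^{1/2})$ for all $s>0$. A probability density bounded by $\zeta^2$ gives $s^{-1/2}$ a mean of at most $2\zeta$, so (A.3) is $O(\zeta)$. Consequently
$$
|g|\le C\zeta f_\epsilon,\qquad \theta c_2=\theta q/w=f_\epsilon^2\{1+O(\zeta)\}.
$$
Comparing (A.2) with $\dot f_\epsilon=\frac12f_\epsilon(\epsilon-f_\epsilon^2)$ gives $|\dot h_\theta|\le C\zeta^2f_\epsilon$ and $|\dot g|\le C\zeta^3f_\epsilon$. Finally, if $\epsilon t\le R$ and $0\le j\le3$, (3.1) gives $\zeta^jf_\epsilon\le C_Rt^{-(j+1)/2}$. ∎

A *field* is a monotone $C^1$ function $h:[0,\infty)\to[-K,K]$. From now on $Y_k$ collects the observations of all $n$ copies. Let $\ell_k^h$ be the logarithm of the conditional density of $Y_k$ given $\mathscr Y_{k-1}$ under the drift $-h(t)\sin x$, relative to zero drift. Then $\log L_T(\theta)=\sum_{k\le T}\ell_k^{h_\theta}$.

For a constant field $a$ we write $\ell_k(a)$, and we denote its first two derivatives at $a=0$ by $\ell'_k$ and $\ell''_k$. Put $V_k=\mathbb E_0[(\ell'_k)^2|\mathscr Y_{k-1}]$. An adapted sequence $(U_k)$ is *local* if there are uniformly bounded functions $u_j$ such that $|U_k-u_j(Y_{k-j:k})|\le C\rho^j$ for $0\le j<k$.

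The next lemma uses standard ideas from filter stability [1, 3].

**Lemma A.3.** *The functions $\ell_k(\cdot)$ are bounded in $C^3[-K,K]$, uniformly in $k$ and the data. The sequences $(V_k)$ and $(\ell''_k)$ are local. For every field $h$,*
$$
|\ell_k^h-\ell_k(h(k))|\le e_k(h):=C\sum_{j=1}^k\rho^{k-j}|h(j)-h(j-1)| .
$$
*In particular $\sum_ke_k(h)\le C$. Also, $L_T$ is continuous on $\Theta$.*

*Proof.* By independence we may take $n=1$. By Girsanov's theorem and Itô's formula, the log-density of the path on $[j-1,j]$ is
$$
\Lambda_j^h=\sigma^{-2}\big[h\cos X\big]_{j-1}^j+\int_{j-1}^j\Big\{\Big(\frac h2-\frac{\dot h}{\sigma^2}\Big)\cos X-\frac{h^2\sin^2X}{2\sigma^2}\Big\}dt. \tag{A.4}
$$
This is bounded and, for $h=h_\theta$, continuous in $\theta$ uniformly over paths. Hence $L_T$ is continuous. Under (F), $\ell_k^h=\Lambda_k^h$ and all claims follow directly.

Under (P), change the reference measure so that $m(G(\cdot,y))=1$. The transition density $p_j^h$ with respect to $m$ is a wrapped Gaussian density times a Brownian bridge expectation of $e^{\Lambda_j^h}$. Hence $c\le p_j^h\le C$. For constant fields, $|\partial_a^ip^a|\le Cp^a$ for $i\le4$. By monotonicity of $h$,
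$$
|\log(p_j^h/p^{h(k)})|\le C|h(j-1)-h(k)|,\qquad j\le k.
$$

The conditional density of $Y_k$ is $m(\eta_k^hG(\cdot,Y_k))$, where $\eta_k^h$ is the density of $X_k$ given $\mathscr Y_{k-1}$. Let $d(\eta,\eta')=\operatorname{osc}\log(\eta/\eta')$ be Hilbert's projective metric. For probability densities it dominates $\|\log(\eta/\eta')\|_\infty$. Multiplication by $G$ preserves $d$, and a kernel bounded above and below contracts $d$ by a factor $\rho_0<1$ [4]. Thus
$$
d(\eta_k^h,\eta_k^{h(k)})\le C\sum_{j\le k}\rho_0^{k-j}|h(j-1)-h(k)|\le C\sum_{j\le k}\rho_0^{k-j}|h(j)-h(j-1)|,
$$
which proves the displayed claim.

For $0\le j<k$, define $\ell_{k,j}(a)$ like $\ell_k(a)$, but with the predictor reset to the uniform density at time $k-j$. This is a function of $Y_{k-j:k}$ whose form does not depend on $k$, and $\ell_{k,0}=0$. Put $\ell_{k,k}=\ell_k$.

By contraction, $\Delta_j=\ell_{k,j+1}-\ell_{k,j}$ satisfies $\|\Delta_j\|_\infty\le C\rho_0^j$. Up to a constant, $\ell_{k,j}$ is the logarithm of a ratio of two integrals, each with at most $j$ factors $p^a$. So $\|\Delta_j^{(4)}\|_\infty\le C(j+1)^4$. The Landau–Kolmogorov inequality
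$$
\|\Delta^{(i)}\|_\infty\le C\|\Delta\|_\infty^{1-i/4}\big(\|\Delta\|_\infty+\|\Delta^{(4)}\|_\infty\big)^{i/4}
$$
gives $\|\Delta_j\|_{C^3}\le C\rho^j$. Summing yields $\|\ell_k-\ell_{k,j}\|_{C^3}\le C\rho^j$. This proves the $C^3$ bound and the locality of $\ell''_k$. Replacing both $\ell'_k$ and $\eta_k^0$ by their reset versions proves the locality of $V_k$. ∎

**Lemma A.4.** *If $(U_k)$ is local, then $\overline U=\lim_k\mathbb E_0U_k$ exists and $\sum_{k\le T}(U_k-\overline U)=O(T^{3/4})$, $\mathbb P_c$-a.s. The limit defining $\kappa$ exists, and with $J=\gamma/\sigma^2$ we have $\overline V=J$ and $\overline{\ell''}=-J$.*

*Proof.* The signal has transition densities bounded below, so it forgets its state geometrically fast in total variation, under every field.

Let $\overline u_j$ be the mean of $u_j$ when the signal is a stationary Brownian motion. For $k>2j+1$ we have $|\mathbb E_0U_k-\overline u_j|\le C\rho^j$. Hence $\overline U$ exists and $|\overline U-\overline u_j|\le C\rho^j$. Applying (A.4) on $[k-2j-1,k]$ gives
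$$
|\mathbb E_cU_k-\overline U|\le C\rho^j+C(j+1)h_c(k-2j-1).
$$
With $j$ a large multiple of $\log k$, this is $O(k^{-1/2}\log k)$ by Lemma A.2.

For $l>k$, approximating $U_l$ by $u_{\lfloor(l-k)/2\rfloor}$ gives $|\mathrm{Cov}_c(U_k,U_l)|\le C\rho^{l-k}$. So $\sum_{k\le T}U_k$ has variance $O(T)$. Chebyshev's inequality and the Borel–Cantelli lemma prove the claim along $T=i^4$. The gaps between these times are $O(T^{3/4})$ and $U_k$ is bounded, so the claim holds for all $T$.

Differentiating $\mathbb E_0[e^{\ell_k(a)}|\mathscr Y_{k-1}]=1$ gives $\mathbb E_0[\ell'_k|\mathscr Y_{k-1}]=0$ and $\mathbb E_0\ell''_k=-\mathbb E_0V_k$. Hence $nI_T=\sum_{k\le T}\mathbb E_0V_k$, and the last claims follow. ∎

Proposition 3.1 now applies, so $J>0$.

**Lemma A.5.** *Under $\mathbb P_c$, the data can be constructed jointly with a standard Brownian motion $B$ so that the following holds. Put*
$$
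D_T(\epsilon)=\log L_T(\theta_c+\epsilon)-\sqrt{2\gamma}\int_1^Tf_\epsilon\,dB-\gamma\int_1^T(2f_\epsilon f_0-f_\epsilon^2)\,dt .
$$
*For each $R\ge1$, almost surely, $D_T(\epsilon)$ is bounded over all $(T,\epsilon)$ with $|\epsilon|\le\epsilon_0$ and $\epsilon T\le R$. Moreover, $\sup_{|u|\le R}|D_T(u/T)-D_T(0)|\to0$ a.s.*

*Proof.* Set $\xi_k=\ell'_k-\mathbb E_c[\ell'_k|\mathscr Y_{k-1}]$ and $M_t=\sum_{k\le t}\xi_k$. Lemmata A.2 and A.3 give $\exp(\ell_k^{h_c})=1+h_c(k)\ell'_k+O(1/k)$. Therefore
$$
\mathbb E_c[\ell'_k|\mathscr Y_{k-1}]=h_c(k)V_k+O(1/k),\qquad \mathbb E_c[\xi_k^2|\mathscr Y_{k-1}]=V_k+O(k^{-1/2}).
$$
By Taylor's formula, for every field $h$,
$$
\ell_k^h=h(k)\xi_k+h(k)h_c(k)V_k+\tfrac12h(k)^2\ell''_k+O\big(|h(k)|/k+|h(k)|^3+e_k(h)\big). \tag{A.5}
$$

The martingale Skorokhod embedding [13, Theorem A.1] realizes $M_k$ as $B'(\tau_k)$ for a Brownian motion $B'$. The increments of the stopping times $\tau_k$ have conditional means $\mathbb E_c[\xi_k^2|\mathscr Y_{k-1}]$ and, since $\xi_k$ is bounded, bounded second moments. The data are included by drawing $Y_k$, after each step, from its conditional law given $\xi_k$ and $\mathscr Y_{k-1}$.

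The martingale strong law and Lemma A.4 give $\tau_k=Jk+O(k^{3/4})$ a.s. Brownian oscillations over intervals of length $O(t^{3/4})$ near time $Jt$ are a.s. $O(t^{3/8}\log t)$. With $B_t=J^{-1/2}B'(Jt)$, we obtain
$$
|M_t-\sqrt JB_t|\le C_\omega t^{2/5},\qquad t\ge1. \tag{A.6}
$$

Let $|\epsilon|\le\epsilon_0$, $\epsilon T\le R$ and $1\le j\le T$. We sum (A.5) over $j<k\le T$ with $h=h_\theta$, using Lemma A.2(2) throughout.

- The remainders are $O(k^{-3/2})$, so they sum to $O(j^{-1/2})$.
- By (A.6) and integration by parts, $\sum h(k)\xi_k$ is within $C_\omega j^{-1/10}$ of $\sqrt J\int_j^Th\,dB$. Since $|B_t|\le C_\omega t^{3/5}$, we also have $|\int_j^Tg\,dB|\le C_\omega j^{-2/5}$.
- The weights $hh_c$ and $h^2$ are $O(1/t)$, with derivatives $O(t^{-2})$. By summation by parts and Lemma A.4, the two quadratic terms sum to within $C_\omega j^{-1/4}$ of $J\int_j^T(hh_c-h^2/2)\,dt$. Replacing $h,h_c$ by $\sqrt2\sigma f_\epsilon,\sqrt2\sigma f_0$ costs $O(j^{-1/2})$.

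As $J\sigma^2=\gamma$, we conclude that
$$
|D_T(\epsilon)-D_j(\epsilon)|\le C_\omega j^{-1/10}. \tag{A.7}
$$
Taking $j=1$ proves boundedness, since $D_1=\log L_1$ is bounded. For the last claim, apply (A.7) at $u/T$ and at $0$. Use the continuity of $D_j$ as $T\to\infty$, and then let $j\to\infty$. ∎

**Lemma A.6.** *Let $\delta>0$.*

1. *For $\theta\le\theta_c-\delta$ and every data sequence, $|\log L_T(\theta)|\le C_\delta$, and $\log L_T(\theta)$ converges as $T\to\infty$.*
2. *The function $\overline r(\theta)=\lim_tr_\theta(t)$ vanishes for $\theta\le\theta_c$. It is strictly increasing and right-continuous for $\theta\ge\theta_c$.*
3. *Let $\theta_\star\ge\theta_c$. There is $c>0$, depending on $\theta_\star$ and $\delta$, such that $\mathbb P_{\theta_\star}$-a.s., for large $T$, we have $L_T(\theta)\le e^{-cT}L_T(\theta_\star)$ for all $\theta\ge\theta_\star+\delta$. If $\theta_\star>\theta_c$, the same holds for all $\theta\le\theta_\star-\delta$.*

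*Proof.* Lemma A.3 gives $|\ell_k^h|\le C|h(k)|+e_k(h)$ and
$$
|\log L_T(\theta)-\log L_T(\theta')|\le C+C\sum_{k\le T}|h_\theta(k)-h_{\theta'}(k)| . \tag{A.8}
$$
By Lemmata A.1 and A.2(1) and by (3.1), $h_\theta$ decays exponentially, uniformly for $\theta\le\theta_c-\delta$. This proves part 1.

The same results show that $\overline r(\theta)>0$ exactly when $\theta>\theta_c$. The transition kernels converge uniformly to that of the constant field $a=\theta\overline r(\theta)$. By geometric forgetting, the law of $X_k$ converges to the invariant law of that field, whose density is proportional to $\exp(2a\sigma^{-2}\cos x)$. The mean of $\cos$ under this law is strictly increasing in $a$. A positive value of $\overline r$ therefore determines $a$, and hence $\theta$. So $\overline r$ is strictly increasing for $\theta\ge\theta_c$. Being non-decreasing and an infimum of continuous functions, it is right-continuous.

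Part 3 is a testing argument in the manner of [22]. Let $\Theta'$ be one of the two intervals, and let $\overline\psi_T$ be the average of $\psi$ over the observations of the first trajectory. Its mean is $T^{-1}\sum_{k\le T}r_\theta(k)$. By part 2 and Lemma A.1, there is $\delta'>0$ such that, for large $T$, this mean is at distance at least $2\delta'$ from $\overline r(\theta_\star)$ for all $\theta\in\Theta'$.

By geometric forgetting, the Doob martingale of $\overline\psi_T$, in the filtration of the signal and data, has increments $O(1/T)$. Put $\mathcal E_T=\{|\overline\psi_T-\overline r(\theta_\star)|\le\delta'\}$. Azuma's inequality shows that $\mathbb P_\theta(\mathcal E_T)\le2e^{-3cT}$ on $\Theta'$, for some $c>0$. It also shows that $\mathcal E_T$ holds eventually, $\mathbb P_{\theta_\star}$-a.s. By Markov's inequality, for $\theta\in\Theta'$,
$$
\mathbb P_{\theta_\star}\big(\mathcal E_T,\ L_T(\theta)>e^{-2cT}L_T(\theta_\star)\big)\le e^{2cT}\,\mathbb P_\theta(\mathcal E_T)\le2e^{-cT}.
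$$

For $\theta\ge0$, each $h_\theta(k)$ is continuous and non-decreasing in $\theta$, with values in $[0,K]$. For $\theta\le0$, $\sum_k|h_\theta(k)|\le C$. By (A.8), there is therefore a deterministic grid of $O(T)$ points in $\Theta'$ such that every value of $\log L_T$ on $\Theta'$ is within $C$ of a grid value. A union bound and the Borel–Cantelli lemma finish the proof. ∎

**Lemma A.7.** *Put $B_T^*=\sup_{t\le T}|B_t|$. Under $\mathbb P_c$, almost surely, for all large $T$ and all $\theta\ge\theta_c$,*
$$
\log\frac{L_T(\theta)}{L_T(\theta_c)}\le-cT(\theta-\theta_c)+C_\omega\big\{1+(B_T^*)^2/T\big\}.
$$

*Proof.* By Lemma A.6(3), it suffices to treat $0<\epsilon\le\epsilon_1$ for a small deterministic $\epsilon_1\le\epsilon_0$. Let $j=\min\{T,\lfloor1/\epsilon\rfloor\}$. Lemma A.5 at horizon $j$, with $R=1$, and (3.2) give
$$
\log\frac{L_j(\theta)}{L_j(\theta_c)}\le C_\omega+\sqrt{2\gamma}\int_1^j(f_\epsilon-f_0)\,dB\le C_\omega+C\sqrt\epsilon\,B_T^* .
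$$

For $j<k\le T$ we have $\epsilon k>1$. Hence $c\sqrt\epsilon\le h_\theta(k)\le C\sqrt\epsilon$ and $h_c(k)\le Ck^{-1/2}\le C\sqrt\epsilon$. Sum (A.5) over these $k$, for both fields.

- By monotonicity, summation by parts and (A.6), the martingale terms are bounded by $C_\omega\sqrt\epsilon\,(B_T^*+\sqrt T)$.
- The other terms containing a factor $h_c(k)$ or $1/k$ are bounded in total by $C\sqrt{\epsilon T}$. The terms $e_k$ contribute at most $C$.
- By summation by parts and Lemma A.4, the remaining terms satisfy
$$
\sum_{j<k\le T}\big\{\tfrac12h_\theta(k)^2\ell''_k+Ch_\theta(k)^3\big\}\le-\big(\tfrac J2-C\sqrt\epsilon\big)\sum_{j<k\le T}h_\theta(k)^2+C_\omega\epsilon T^{3/4}.
$$

Choose $\epsilon_1$ so that $C\sqrt{\epsilon_1}\le J/4$. Since $\epsilon(T-j)\ge\epsilon T-1$, the log-likelihood ratio is at most
$$
-c\epsilon T+C_\omega\epsilon T^{3/4}+C_\omega\big\{1+\sqrt{\epsilon T}\,(1+B_T^*/\sqrt T)\big\}.
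$$
For large $T$, the second term is absorbed by the first. Young's inequality then gives the result. ∎

**Lemma A.8.** *With the notation of the proof of Theorem 4.1, the following hold under $\mathbb P_c$.*

1. *For all $T$ and all $s\in[s_0,\infty]$,*
$$
|\log L_T(\theta_c-e^{-s})-H(s\wedge S)|\le C_\omega\log(2+s\wedge S).
$$
2. *For $0<\delta<\gamma$, the variables $\sup_u(1+|u|)^{\gamma-\delta}Z_T(u)$ are tight.*

*Proof.* For $s=\infty$, Lemma A.5 gives $|\log L_T(\theta_c)-H(S)|\le C_\omega$.

Let $s<\infty$ and put $\phi(z)=F(-e^z)$. This function decreases from $1$ to $0$. By (3.1) and the smoothness of $F$, the probability measure $\varpi=-d\phi$ has exponential tails. For $\epsilon=-e^{-s}$ and $t=e^v$, we have $f_\epsilon(t)=t^{-1/2}\phi(v-s)$.

Write $[x]$ for the point of $[0,S]$ nearest to $x$. A change of variables and an integration by parts give
$$
\int_1^T(2f_\epsilon f_0-f_\epsilon^2)\,dt=\int_0^S(2\phi-\phi^2)(v-s)\,dv=s\wedge S+O(1),
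$$
$$
\int_1^Tf_\epsilon\,dB=\int_0^S\phi(v-s)\,db(v)=\int b([s+z])\,\varpi(dz).
$$
By Lemma A.5, therefore,
$$
\Big|\log L_T(\theta_c-e^{-s})-\gamma(s\wedge S)-\sqrt{2\gamma}\int b([s+z])\,\varpi(dz)\Big|\le C_\omega . \tag{A.9}
$$
Since $|[s+z]-s\wedge S|\le|z|$, part 1 follows from (4.1).

For part 2, the range $u\ge0$ is covered by Lemma A.7, because the law of $(B_T^*)^2/T$ does not depend on $T$. For $-\epsilon_0T\le u<0$, write $u=-e^{S-s}$ and put
$$
\mathcal W_T=\sup_{0\le v\le S}\big\{\sqrt{2\gamma}\,(b(S-v)-b(S))-\delta v\big\}.
$$
By time reversal, $\mathcal W_T$ is stochastically dominated by the all-time maximum of a Brownian motion with negative drift. It is therefore tight. Since $S-[s+z]\le\log_+|u|+|z|$, (A.9) gives
$$
\log Z_T(u)\le C_\omega+\mathcal W_T-(\gamma-\delta)\log_+|u| .
$$
Finally, for $u<-\epsilon_0T$, Lemma A.6(1) gives $Z_T(u)\le CZ_T(-\epsilon_0T)$, and $|u|\le2KT$ wherever $Z_T(u)>0$. ∎
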